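# How Far Can the Path Encoding Be Truncated? Upper and Lower Bounds for Dense Random Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

The path encoding of BANANAS gives a neural architecture one binary feature for each sequence of operations. For sparse random cells with $n$ nodes, it can be truncated to $n$ features. For cells with constant edge probability, the best previous analysis calls for exponentially many.

In this work, we allow any fixed set of features to be kept, and we ask what it reveals about the full encoding. Fix an edge probability $p\in(0,1)$ and a number of operations $r\ge2$. We show that $\Theta(n)$ features are necessary and sufficient to retain any fixed fraction (strictly between 0 and 1) of the entropy of the encoding. Keeping the shortest or the most likely paths requires $e^{\Omega(n)}$ features for the same task. Exact recovery is harder. An explicit set of polynomially many features determines the encoding with probability $1-1/n^2$, but for large $r$, every choice of features and decoder needs $n^{\Omega(\log r/\log\log r)}$ of them. Thus no single polynomial bounds the length of a lossless truncation.

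## 1 Introduction

Predictor-based algorithms for neural architecture search (NAS) must turn each architecture into a feature vector. White, Neiswanger and Savani [1] proposed the *path encoding*, which records the sequences of operations that occur between the input and the output of a cell. Its length is exponential in the number of nodes $n$. They justified shortening it by proving that a random cell with $n+O(1)$ expected edges has all of its paths among $n$ fixed ones, with probability $1-1/n^2$.

A follow-up study [2] treated cells with $k$ expected edges and $r$ operations. It showed that most paths have length of order $k/n$, and concluded that about $r^{k/n}$ features must be kept. When each edge is present with constant probability, this is exponential in $n$. That regime includes the uniform distribution on cells.

However, discarding a path is different from losing information about it. The features are strongly dependent, so a few of them may determine many others. We study how far truncation can go once this is taken into account.

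**Our contributions.** All results are for fixed $p\in(0,1)$, fixed $r\geq 2$, and large $n$.

- We show that the optimal length of a truncation losing an arbitrarily small constant fraction of the entropy is $\Theta(n)$. The usual truncation rules retain only $O(1)$ bits until their length is exponential.
- We construct a truncation of polynomial length that is lossless with probability $1-1/n^2$ and can be decoded in polynomial time.
- We prove that, for large $r$, lossless truncation requires length $n^{\Omega(\log r/\log\log r)}$. In this range, the linear lossless guarantee of [1] cannot be extended to dense cells by any choice of features or decoder.

## 2 Societal Implications

This work is mathematical, and we do not foresee direct societal effects. It measures information about an architecture's paths and makes no claim about the accuracy of trained networks.

## 3 Related Work

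**Path encodings.** The closest work is [1] and its extension [2]. The latter locates, up to constant factors, the path length at which the expected fraction of retained paths passes from near 0 to near 1. Our results are consistent with that theorem. They show that its reading as an information barrier fails for dense cells when other features may be chosen.

**Random DAGs.** Without labels, our model is the Barak–Erdős graph. This graph splits into small pieces at *posts*, or *skeleton points* [3, 4]. We adapt that idea. Since an ordinary skeleton point does not preserve the words spelled by paths, we use layers of nodes with a stronger property.

**Learning automata.** A path feature is a non-adaptive membership query to a nondeterministic automaton. Random *deterministic* automata are studied in [5, 6]. For $p=1$, our features are subsequence queries, whose adaptive complexity is studied in [7, 8].

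We borrow three further ideas. Our exact decoder is the classical observation table [9]. Our lower bound is modelled on the combination lock [10], and the new task is to find such a lock inside a typical dense graph. The first step of Lemma B.2 is a standard chain-rule argument from Bayesian learning, also known as pinning [11, 12].

## 4 Truncation + Decoder Framework

Let $\Sigma=\{1,\dots,r\}$. The random cell $G$ has nodes $1,\dots,n$ with independent uniform labels in $\Sigma$. Each edge $(i,j)$ with $i<j$ is present independently with probability $p$. The *word* of a path lists the labels of its nodes other than $1$ and $n$. The path encoding is the set $L=L(G)$ of words of paths from $1$ to $n$.

A *truncation* is a set $S$ of words chosen before $G$ is drawn. It has length $|S|$ and reveals $L\cap S$. Its *loss* is the conditional entropy $H(L\mid L\cap S)$, in bits. A *decoder* is any function that guesses $L$ from $L\cap S$. The theorem of [1] concerns the decoder that returns $L\cap S$ unchanged.

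The model $G_{n,k,r}$ of [1], with $k=p\binom n2$, also conditions on the existence of a path from $1$ to $n$. This event fails with probability at most $(1-p^2)^{n-2}$. There are $2^{O(n^2)}$ cells, so the conditioning changes probabilities and entropies by exponentially small amounts. Our three theorems therefore hold in both models, and we prove them without the conditioning.

## 5 Analysis of the Framework

We describe the results here. The appendices contain the formal statements and complete proofs.

**Truncation with small loss.**

**Theorem 5.1 (informal).** *Fix $r\ge2$ and $p,\eta\in(0,1)$. The shortest truncation with loss at most $\eta H(L)$ has length $\Theta(n)$. Keeping the shortest or the most likely words requires length $e^{\Omega(n)}$.*

The cell splits into small blocks, each of which consumes one codeword of a prefix code. Informative features are long random words, whose lengths lie within $O(\sqrt n)$ of the point where the cell runs out of blocks. Linearly many of them estimate how much of a fresh word the cell can consume. A martingale argument turns this global estimate into an exact description of most of the codes.

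**Lossless truncation.**

**Theorem 5.2 (informal).** *Fix $r\ge2$ and $p\in(0,1)$. The polynomially many words $1^ix1^j$ with $i,j\le n$ and $|x|=O(\log n)$ determine $L$ with probability at least $1-1/n^2$.*

The degree of this polynomial depends on $r$ and $p$. The dependence on $r$ cannot be removed.

**Theorem 5.3 (informal).** *Fix $p\in(0,1)$ and a sufficiently large $r$. Any truncation that determines $L$ with probability $1-o(1)$ has length $n^{\Omega(\log r/\log\log r)}$.*

The proof finds an edge that matters only to words containing one particular key. If a path uses the edge and then departs from the key, another path spells the same word. Each letter of the key carries about $\log r$ bits, but makes the structure rarer by only a factor polylogarithmic in $r$.

## 6 Conclusion and Future Work

For dense random cells, linearly many path features capture almost all of the path encoding. Capturing all of it takes a polynomial number, and the degree must tend to infinity with the number of operations. The results are asymptotic, the constants are large, and Theorem 5.1 gives no efficient decoder. Two open problems are to determine the exact degree and to treat edge probabilities tending to zero.

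## A Structure of the Path Encoding

In Appendices A–C, $c$ and $C$ are positive constants that depend only on $r,p$ and may change between uses. We write $\epsilon$ for the empty word. The set $u^{-1}X=\{y:uy\in X\}$ is a *residual* of $X$. A *code* is a finite set of words containing exactly one prefix of every infinite word. It is *trivial* if it equals $\{\epsilon\}$. The binary entropy function satisfies $h_2(z)\le2\sqrt z$.

Put $L^*=L\cup\Sigma^{\le2}$. Then $L$ is determined by $L^*$ and $1+r+r^2$ further bits.

### A.1 Cuts

The distance between nodes $u<v$ is $v-u$. They are *linked* if, for each $a\in\Sigma$, there is a path $u\to z\to v$ whose *witness* $z$ has label $a$. Distinct candidates $z$ succeed independently, so

$$P(u,v\text{ are not linked})\le r(1-p^2/r)^{v-u-1}.\tag{A.1}$$

**Definition A.1.** Let $K\ge r$ be a constant, chosen in Lemma A.2. A *layer* consists of $r$ consecutive nodes, labelled $1,\dots,r$ in order, with no edges among them. A layer $A$ is a *cut* if every $x\in A$

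- has distance more than $K$ from nodes $1$ and $n$,
- is adjacent to every node outside $A$ within distance $K$, and
- is linked to every node at distance more than $K$.

Distinct layers are disjoint. To find cuts, write the edge set as the union of independent red and blue graphs, each with edge probability $q=1-\sqrt{1-p}$. Divide the nodes into *slots* of $2r+2$ consecutive nodes, ignoring any remainder. A slot is a *switch* if the following hold.

- **(S1)** Its first $r$ nodes and its last $r$ nodes are layers. Its two middle nodes have label $1$ and are not joined in red.
- **(S2)** Each of its nodes has distance more than $K$ from $1$ and $n$, and is linked in the red graph to every node at distance more than $K$.
- **(S3)** Each node of its two layers is joined in blue to every node outside that layer within distance $K$.

Both layers of a switch are cuts. The set of switches does not depend on the blue edge between the middle nodes of any slot.

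**Lemma A.2.** *For a suitable $K$, any given interval $I$ of $\ell$ nodes contains at least $c\ell$ switches, except with probability $Ce^{-c\ell}$.*

**Proof.** Slots satisfy (S1) independently, with a positive probability that does not involve $K$. Hence there is $\delta>0$, independent of $K$, such that at least $3\delta\ell$ slots in $I$ satisfy (S1), except with probability $Ce^{-c\ell}$.

Call an interval $[u,v]$ *defective* if $v-u>K$ and $u,v$ are not linked in red. By (A.1) with $q$ in place of $p$, an interval of $d$ nodes is defective with probability at most $C_0e^{-2\theta d}$, where $C_0,\theta>0$ do not involve $K$. These events are independent for disjoint intervals.

Suppose at least $\delta\ell$ nodes of $I$ are endpoints of defective intervals. Among the defective intervals with an endpoint in $I$, take a minimal subfamily with the same union. Taking alternate members splits it into two families of disjoint intervals, and one of these has total size at least $\delta\ell/2$. Summing over all such families bounds the probability by

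$$e^{-\theta\delta\ell/2}\prod_{d>K}\left(1+C_0e^{-\theta d}\right)^{2\ell}\le e^{-\theta\delta\ell/4},$$

once $K$ is large.

Outside these two events, at least $2\delta\ell-2K-2$ slots in $I$ satisfy (S1) and (S2). For large $\ell$, choose $c\ell$ of them at pairwise distances greater than $K$. Their events (S3) use disjoint sets of blue edges, none examined by (S1) or (S2). Each has probability at least $q^{4rK}$. A Chernoff bound finishes the proof, and bounded $\ell$ is absorbed into $C$. ∎

### A.2 Factorization

Let $A_1<\dots<A_J$ be any family of cuts, possibly empty. Split the nodes immediately after each $A_j$. This gives *blocks* $B_1,\dots,B_{J+1}$, with sizes $b_j$. Put $R_0=L^*$. For $1\le j\le J$, define the following sets.

- $F_j$ consists of $\epsilon$ and the words of paths inside $B_j\setminus A_j$. For $j=1$, the paths must start at node $1$.
- $\mathcal C_j=\{ua: u\in F_j,\ a\in\Sigma,\ ua\notin F_j\}$.
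- $R_j$ consists of $\epsilon$ and the words of paths that start after $A_j$ and end at $n$.

The set $F_j$ is closed under prefixes, so $\mathcal C_j$ is a nontrivial code whose set of proper prefixes is $F_j$. For $j\ge1$, the set $R_j$ is closed under suffixes. The labelled subgraph on $B_j$ determines $\mathcal C_j$, whose words have length at most $b_j$. Likewise, the subgraph on $B_{J+1}$ determines $R_J$, whose words have length at most $b_{J+1}$.

**Lemma A.3.** *For $1\le j\le J$, we have $R_{j-1}=F_j\cup\mathcal C_jR_j$. In particular, $z^{-1}R_{j-1}=R_j$ for every $z\in\mathcal C_j$.*

**Proof.** Nodes $1$ and $n$ are linked to the nodes of every cut, so $\Sigma\subseteq F_1$ and $\Sigma\subseteq R_j$. We first show that

$$R_{j-1}=F_j\,\Sigma^{\le1}R_j.\tag{A.2}$$

A path meets $A_j$ at most once, and $\Sigma^{\le2}\subseteq F_1\Sigma^{\le1}$. This proves the inclusion from left to right.

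For the converse, fix $x\in A_j$ and a path realizing a nonempty word $u\in F_j$. Suppose its last node $y$ is not adjacent to $x$. Then $x-y>K$. Let $y'$ be the predecessor of $y$ on the path, or $y$ itself if there is none. Since $y'$ is linked to $x$, we can replace $y$ by a witness with the same label. This witness is adjacent to $x$, so it lies outside $A_j$. Thus $u$ is realized by a path whose last node is adjacent to $x$. Symmetrically, each nonempty $v\in R_j$ is realized by a path whose first node is adjacent to $x$.

Since $A_j$ contains every label, we obtain $uav\in R_{j-1}$ for $u\in F_j$, $a\in\Sigma$ and $v\in R_j$, provided that $v\ne\epsilon$, and that $u\neq\epsilon$ when $j=1$. Every word of length at least three on the right of (A.2) can be put in this form by moving letters between its parts. This uses the two closure properties and $\Sigma\subseteq F_1\cap R_j$. Shorter words belong to $R_0$ by definition. For $j\ge2$, we have $\Sigma^{\le 1}\subseteq R_{j-1}$, and two-letter words have the above form with $u=\epsilon$. This proves (A.2).

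Now $\mathcal C_j\subseteq F_j\Sigma$, so $F_j\cup\mathcal C_jR_j\subseteq R_{j-1}$. Conversely, take a word in $u\Sigma^{\le1}v$, with $u\in F_j$ and $v\in R_j$, that is not in $F_j$. Its prefix in $\mathcal C_j$ is longer than $u$. The remainder is therefore a suffix of $v$, and belongs to $R_j$. ∎

By induction, $L^*$ consists of $\mathcal C_1\cdots\mathcal C_JR_J$ and the proper prefixes of the code $\mathcal C_1\cdots\mathcal C_J$.

Unless stated otherwise, we use the family of all cuts. Let $b(i)$ be the size of the block containing node $i$. If $b(i)>2\ell+1$, then $[i-\ell,i-1]$ or $[i+1,i+\ell]$ lies in that block and contains no cut. Lemma A.2 gives

$$P(b(i)>\ell)\le Ce^{-c\ell}.\tag{A.3}$$

We will also use the identity $\sum_jb_j^2=\sum_ib(i)$.

## B Truncation to Linear Length

**Theorem 5.1 (formal).** *Fix $r\ge2$ and $p\in(0,1)$. There are $c,C>0$ such that the following hold for all large $n$.*

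*(a) $cn\le H(L)\le Cn$.*

*(b) For each integer $m\ge n$, some set $S$ of at most $m$ words satisfies*
$$H(L\mid L\cap S)\le Cn(n/m)^c+C\log n.$$

*(c) If $m\le e^{cn}$ and $S$ consists of the $m$ shortest words, or of the $m$ words most likely to be in $L$, then $H(L\cap S)\le C$.*

By (a) and (b), for fixed $\eta$ and large $n$, length $n\cdot\mathrm{poly}(1/\eta)$ suffices for loss at most $\eta H(L)$. Since $H(L\cap S)\le|S|$, length $(1-\eta)cn$ is necessary.

Let $w$ be a uniformly random infinite word, independent of $G$, and let $w_{\le t}$ be its prefix of length $t$. Define

$$Z=\#\{t\ge0:w_{\le t}\in L^*\},\qquad \mu=\mathbb EZ.$$

Parse $w$ successively by $\mathcal C_1,\dots,\mathcal C_J$. Let $t_j$ be the time at which the $j$th codeword ends, with $t_0=0$. By Lemma A.3, all prefixes of length at most $t_J$ belong to $L^*$, and none longer than $t_J+b_{J+1}$ does. So $Z=t_J+\zeta$ with $1\le\zeta\le b_{J+1}+1$. Given $G$, the variables $t_j-t_{j-1}$ and $\zeta$ are independent, and the law of each depends only on its block.

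**Lemma B.1.** *The variable $Y=|Z-\mu|+b_{J+1}+1$ satisfies $\mathbb EY^4\le Cn^2$.*

**Proof.** Write $\mu(G)=\mathbb E[Z\mid G]$. Conditional independence, Cauchy–Schwarz and (A.3) give

$$\mathbb E(Z-\mu(G))^4\le3\,\mathbb E\Big(\sum_jb_j^2\Big)^2\le3n\sum_i\mathbb E\,b(i)^2\le Cn^2.$$

Next, obtain $G^{(i)}$ by resampling the label and incoming edges of node $i$. Factor both graphs using the cuts they have in common, and let $b'(i)$ be the size of the block containing $i$. All other blocks agree, so $|\mu(G)-\mu(G^{(i)})|\le b'(i)$.

Let $\ell\ge K$. If $b'(i)>4\ell+1$, then $[i-2\ell,i-\ell-1]$ or $[i+\ell+1,i+2\ell]$ lies in this block and contains no common cut. Such an interval contains a cut of $G$, except with probability $Ce^{-c\ell}$. The conditions on that cut concerning distances at most $\ell$ do not involve $i$. It is therefore a cut of $G^{(i)}$ too, unless some node of the interval is unlinked in $G^{(i)}$ to a node at distance more than $\ell$. By (A.1), this also has probability at most $Ce^{-c\ell}$. Thus $\mathbb E\,b'(i)^4\le C$.

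Reveal the nodes in order, each with its label and incoming edges. The $i$th martingale difference $d_i$ of $\mu(G)$ is a conditional expectation of $\mu(G)-\mu(G^{(i)})$, so $\mathbb Ed_i^4\le C$. Burkholder's inequality [13] states that $\mathbb E(\sum d_i)^4\le C\,\mathbb E(\sum d_i^2)^2$ for martingale differences. Hence $\mathbb E(\mu(G)-\mu)^4\le Cn^2$. Finally, $b_{J+1}=b(n)$ has bounded moments by (A.3). ∎

**Lemma B.2.** *Let $m=\lambda n$ with $\lambda\ge1$. There are a set $S$ of at most $m$ words and a bounded function $f$ of $(L\cap S,w)$ such that $\mathbb E(f-Z)^2\le Cn\lambda^{-1/2}$.*

**Proof.** Each block has a self-delimiting description of at most $Cb_j^2$ bits. By Lemma A.3 and (A.3),

$$H(L^*)\le C\,\mathbb E\sum_jb_j^2\le Cn.\tag{B.1}$$

Put $\Lambda=\sqrt n\,\lambda^{1/4}$. Let $W$ be the set of integers $t\ge0$ with $|t-\mu|\le\Lambda$. Draw words $Q=(Q_1,\dots,Q_{m+1})$ independently of each other and of $G$, each with a uniform length in $W$ and uniform letters. Let $\chi_i$ indicate whether $Q_i\in L^*$. By the chain rule and symmetry,

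$$Cn\ge H(\chi_1,\dots,\chi_{m+1}\mid Q)\ge(m+1)\,H(\chi_{m+1}\mid\chi_1,\dots,\chi_m,Q).$$

Fix $Q_1,\dots,Q_m$ so that the last conditional entropy is at most $C/\lambda$, and let $S$ be their set. The best guess of a bit errs with probability at most its conditional entropy. So, from $L\cap S$, we can guess whether $w_{\le t}\in L^*$ with error probability at most $C/\lambda$, averaged over $t\in W$.

Guess "yes" for $t<\mu-\Lambda$ and "no" for $t>\mu+\Lambda$. Let $f$ be the total number of "yes" guesses. Let $N_1$ and $N_2$ count the errors inside and outside $W$, so that $|f-Z|\le N_1+N_2$. Then

$$\mathbb EN_1^2\le|W|\,\mathbb EN_1\le C\Lambda^2/\lambda.$$

Every prefix with $t\le\mu-Y$ is in $L^*$, and none with $t\ge\mu+Y$ is. Hence $N_2\le3Y\cdot\mathbf 1[Y>\Lambda]$, and

$$\mathbb EN_2^2\le9\,\mathbb EY^4/\Lambda^2\le Cn^2/\Lambda^2.$$

Both bounds are $Cn\lambda^{-1/2}$. ∎

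The next step converts this estimate into exact local information. For a finite word $u$, define

$$\psi(u)=\mathbb E[Z\mid G,\ w_{\le|u|}=u]-|u|,\qquad g(u)=\mathbb E[f\mid G,\ w_{\le|u|}=u]-|u|.$$

The function $g$ is determined by $L\cap S$. Given an integer $D\ge1$, call $u$ *clean* if

$$|(g-\psi)(uy)-(g-\psi)(u)|<1/8\quad\text{for all }|y|\le2D.$$

**Lemma B.3.** *Suppose $u$ is clean and $u^{-1}L^*=F\cup\mathcal CR$, where $\mathcal C$ is a nontrivial code with words of length at most $D$, and $F$ is its set of proper prefixes. From $g$ and $u$ alone, one can find a nontrivial code $\mathcal E$ such that $\mathcal C=\mathcal E\mathcal C'$ for some code $\mathcal C'$.*

**Proof.** For $z\in\mathcal C$, the value $\psi(uzy)$ does not depend on $z$. Write $\psi_0$ for the common value of $\psi(uz)$. For $y\in F$, the difference $\psi(uy)-\psi_0$ is the expected number of letters needed to complete $y$ to a codeword. It is therefore at least $1$.

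Call a nontrivial code $\mathcal E$ with words of length at most $D$ *plausible* if

1. $|g(uey)-g(ue'y)|<1/4$ for all $e,e'\in\mathcal E$ and $|y|\le D$; and
2. $g(uy)>g(ue)+1/2$ whenever $y$ is a proper prefix of $e\in\mathcal E$.

Since $u$ is clean, each difference of $g$ here differs from the corresponding difference of $\psi$ by less than $1/4$. So $\mathcal C$ is plausible. We output a plausible code $\mathcal E$ with the fewest words.

If every word of $\mathcal E$ had a proper prefix in $\mathcal C$, then $|\mathcal E|\ge r|\mathcal C|$, contradicting minimality. So some $e\in\mathcal E$ lies in $F\cup\mathcal C$, and $\psi(ue)\ge\psi_0$. Suppose another word $e'\in\mathcal E$ has a proper prefix $z\in\mathcal C$. Then

$$g(uz)>g(ue')+1/2>g(ue)+1/4,$$

which gives $\psi_0=\psi(uz)>\psi(ue)$, a contradiction. Thus $\mathcal E\subseteq F\cup\mathcal C$.

If two of the codes $e^{-1}\mathcal C$ and $e'^{-1}\mathcal C$ were different, a word $y$ of one would be a proper prefix of a word of the other. Then $|\psi(uey)-\psi(ue'y)|\ge1$, contradicting condition 1. Take $\mathcal C'$ to be their common value. ∎

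**Proof of Theorem 5.1.**

*Part (a).* The upper bound follows from (B.1). For the lower bound, condition on everything except the blue edges between the middle nodes of the switches. Factor using the layers of the switches. The block containing such an edge has $F_j=\{\epsilon,1,11\}$ if the edge is present, and $F_j=\{\epsilon,1\}$ otherwise.

Suppose two settings of these edges give the same $L^*$, and let $j$ be the first block where they differ. By Lemma A.3, they give the same $R_{j-1}$. The letter $2$ is in both versions of $\mathcal C_j$, so they also give the same $R_j$. But $(11)^{-1}R_{j-1}$ equals $R_j$ in one setting and $\{\epsilon\}\cup\Sigma R_j$ in the other. These sets have different maximum word lengths, a contradiction. Therefore $H(L)\ge h_2(q)\,\mathbb E[\#\text{switches}]\ge cn$.

*Part (b).* Take $S$ and $f$ from Lemma B.2, and put $D=1+\lfloor\frac18\log_r\lambda\rfloor$. Call a time $t$ *dirty* if $w_{\le t}$ is not clean. The sequence

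$$\Delta_t=(g-\psi)(w_{\le t})=\mathbb E[f-Z\mid G,w_{\le t}]$$

is a martingale. At a dirty time, some continuation of at most $2D$ letters moves it by at least $1/8$. The conditional expectation of $(\Delta_{t+2D}-\Delta_t)^2$ is then at least $r^{-2D}/64$. By orthogonality of increments,

$$\mathbb E[\#\text{dirty times}]\le64r^{2D}\cdot2D\cdot\mathbb E(f-Z)^2\le CDn\lambda^{-1/4}.$$

Call a block $j\le J$ *bad* if $b_j>D$ or if $[t_{j-1},t_j)$ contains a dirty time. By (A.3),

$$\mathbb E\sum_{j\text{ bad}}b_j^2\le\sum_i\mathbb E\big[b(i)\mathbf 1[b(i)>D]\big]+CD^3n\lambda^{-1/4}\le Cn\lambda^{-c}.\tag{B.2}$$

Consider the following advice:

- the set $T\subseteq\{0,\dots,n\}$ of starting times $t_{j-1}$ of the bad blocks;
- the labelled subgraphs of the bad blocks and of the last block;
- the number $t_J$.

Given the advice, $w$ and $L\cap S$, we can reconstruct $L^*$. Start at $t=0$ and repeat the following step until $t=t_J$. If $t\in T$, output the code of the corresponding bad block. Otherwise, output the code given by Lemma B.3 for $u=w_{\le t}$. Then advance $t$ past the next word of $w$ in the code just output.

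Inside a block that is not bad, every time is clean. After a factor $\mathcal E$ is removed, the residual again has the form required by Lemma B.3, with $\mathcal C'$ in place of $\mathcal C$, until $\mathcal C'$ is trivial. So the procedure reaches each $t_j$ exactly. The product of its outputs is $\mathcal C_1\cdots\mathcal C_J$, and the last block supplies $R_J$.

Since $w$ is independent of $G$, the loss is at most the entropy of the advice plus $1+r+r^2$. By subadditivity, concavity and (B.2),

$$H(T)\le(n+1)\,h_2\!\left(\frac{\mathbb E|T|}{n+1}\right)\le Cn\lambda^{-c/2}.$$

The subgraphs cost at most $Cn\lambda^{-c}+C$ bits in expectation, and $t_J$ costs $\log_2(n+1)$. This proves (b).

*Part (c).* By (A.2), $\Sigma^{\le J}\subseteq L^*$. Lemma A.2 then gives $c_0>0$ such that each word with length between $3$ and $c_0n$ is absent from $L$ with probability at most $Ce^{-c_0n}$. For small $c$, there are more than $e^{cn}$ such words. Under either rule, every word in $S$ of length at least three therefore obeys this probability bound. Hence

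$$H(L\cap S)\le1+r+r^2+Cme^{-c_0n/2}\le C.\qquad∎$$

## C Lossless Truncation to Polynomial Length

**Theorem 5.2 (formal).** *Fix $r\ge2$ and $p\in(0,1)$. There is $C>0$ such that, for large $n$ and $D=\lceil C\log n\rceil$, the set*

$$S=\{1^ix1^j:\ 0\le i,j\le n,\ |x|\le2D+2\}$$

*has the following property. With probability at least $1-1/n^2$, a polynomial-time algorithm given $L\cap S$ outputs a deterministic automaton accepting exactly $L$.*

**Proof.** By (A.3), for a suitable $C$, all blocks have size at most $D$ with probability at least $1-n^{-3}$. Assume this holds, and put

$$U=\{1^ix:i\le n,\ |x|\le D+1\},\qquad V=\{y1^j:|y|\le D,\ j\le n\}.$$

*Every residual of $L^*$ is reached by a word of $U$.* By Lemma A.3, each residual has the form $x^{-1}R_j$, where either $j<J$ and $x\in F_{j+1}$, or $j=J$. In the second case we may take $|x|\le D+1$, since the residual is empty when $|x|>D$. Each code contains a power of $1$, so $R_j=(1^i)^{-1}L^*$ for some $i\le n$.

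*Residuals that agree on $V$ are equal.* Let $X=x^{-1}R_j$ and $X'=x'^{-1}R_{j'}$ have the above form, with $j\le j'$, and suppose they agree on $V$. If $j=J$, both are subsets of $\Sigma^{\le D}\subseteq V$, and we are done.

Otherwise, let $\varphi(\cdot)$ count the words $1^i$, $i\ge0$, in a set. Agreement on $V$ gives $\varphi(y^{-1}X)=\varphi(y^{-1}X')$ for $|y|\le D$. By suffix closure, every residual of $R_{j+1}$ is a subset of $R_{j+1}$. Together with Lemma A.3, this shows that

$$\varphi(z^{-1}R_j)>\varphi(R_{j+1})\iff z\in F_{j+1}.$$

If $j'>j$, then $X'$ is a residual of $R_{j+1}$, so $\varphi(X')<\varphi(X)$. Hence $j'=j$, and the equivalence gives $x^{-1}F_{j+1}=x'^{-1}F_{j+1}$. It follows that $x^{-1}\mathcal C_{j+1}=x'^{-1}\mathcal C_{j+1}$, and so $X=X'$.

Finally, $U\Sigma^{\le1}V\subseteq S$. The algorithm takes as states the distinct sets $(u^{-1}L^*)\cap V$ for $u\in U$. The transition on a letter $a$ leads to $((ua)^{-1}L^*)\cap V$. The initial state comes from $u=\epsilon$, and a state accepts if it contains $\epsilon$. By the two claims, this automaton accepts $L^*$. Since $\Sigma^{\le2}\subseteq S$, it can be corrected to accept $L$. ∎

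## D Lower Bound for Lossless Truncation

**Theorem 5.3 (formal).** *For each $p\in(0,1)$ there are $\gamma>0$ and $r_0$ with the following property. Fix $r\ge r_0$ and let $n$ be large. If $|S|\le n^{\gamma\ln r/\ln\ln r}$, then every decoder fails to recover $L$ from $L\cap S$ with probability at least $\frac12p^2\min(p,1-p)$.*

In this appendix, $C$ depends only on $p$, while $c_r>0$ may also depend on $r$. Put

$$\beta=\ln\frac1{1-p},\quad \sigma=\Big\lceil\frac{2\ln\ln r}{\beta}\Big\rceil,\quad h=\Big\lceil\frac{\ln r}{\beta\sigma}\Big\rceil,\quad \kappa=h\sigma,\quad s=\sigma r.$$

For large $r$, we have $h\ge2$ and

$$e^{-\beta\sigma}/r\le(1-p)^\kappa\le1/r,\qquad \kappa(1-p)^\sigma\le1.\tag{D.1}$$

### D.1 Locks

Let $M=\Theta(\log n)$ be an integer, chosen below. Fix $2(h+3)$ disjoint classes of letters, each of size $\lfloor r/(2h+6)\rfloor$. A *key* is a word $x_1\cdots x_M$ in which $x_i$ belongs to class $i \bmod 2(h+3)$.

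A *window* is an interval of $\lfloor\sqrt n\rfloor$ nodes avoiding $1$ and $n$. Call its first node $v_0$. Divide the rest into consecutive *strips* $1,2,\dots$ of $s$ nodes each, with the last possibly shorter. For large $n$, strips $1,\dots,M+h+1$ lie in the first half of the window.

A *pattern* specifies the following distinct *marked* nodes:

- for $1\le i\le M$, a node $v_i$ in strip $i+h$, where $v_1$ is the first node of its strip;
- for $1\le i<M$, a set $U_i$ of $\kappa$ nodes, with $\sigma$ in strip $i$ and the others in strips $i+1,\dots,i+h-1$.

Put $U_M=\emptyset$. Given a key and a pattern, let $T_i$ consist of $U_i$ and the unmarked nodes of the window that come after $v_i$ and have label $x_i$. In $T_1$, we include an unmarked node only if it receives an edge from $v_0$.

**Definition D.1.** The window holds a *lock* with this key and pattern if the following hold.

- **(K1)** For $1\le i\le M$, the nodes with label $x_i$ in strips $\max(1,i-1),\dots,i+h+1$ are exactly $U_i\cup\{v_i\}$.
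- **(K2)** Node $v_0$ has an edge to every node of $U_1$. No node strictly between $v_0$ and $v_1$ has an edge to $v_1$.
- **(K3)** For $1\le i<M$, the edge $(v_i,v_{i+1})$ is present, and no node of $U_i$ has an edge to $v_{i+1}$.
- **(K4)** For $1\le i<M$, every node $y\ne v_{i+1}$ of the window that comes after $v_i$ or belongs to $U_{i+1}$ receives an edge from $T_i$.

These conditions concern only the subgraph on the window. They do not involve the edge $e=(v_0,v_1)$, the edges into $v_0$, or the edges out of $v_M$. Write $G^+$ and $G^-$ for the cell with $e$ present and absent.

Let $y^-$ be the last node of a longest path that starts at $1$ and stays before $v_0$. Let $y^+$ be the first node of a longest path that ends at $n$ and stays after $v_M$. Single-node paths are allowed, and ties are broken by smallest index.

**Lemma D.2.** *Suppose the window holds a lock with key $x$.*

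*(a) If all pairs at distance at least $\sqrt n/3$ are linked in $G^-$, then every word of $L(G^+)\setminus L(G^-)$ contains $x$ as a contiguous subword.*

*(b) If $(y^-,v_0)$ and $(v_M,y^+)$ are edges, then $L(G^+)\ne L(G^-)$.*

**Proof.** (a) By (K2), (K4) and induction, each node of $T_i$, for $i<M$, ends a path from $v_0$ in $G^-$ whose nodes after $v_0$ spell $x_1\cdots x_i$.

Take a path from $1$ to $n$ that uses $e$ and whose word does not contain $x$. It follows $v_1,\dots,v_i$ for some $i<M$ and then moves to a node $y\ne v_{i+1}$. If $y$ is in the window, (K4) lets us reroute the path through $T_i$ without changing its word. If $y$ is beyond the window, choose $t\in U_{i-1}$, or $t=v_0$ when $i=1$. Then $t$ and $y$ are linked in $G^-$, so we can reroute through $t$ and a witness labelled $x_i$. In both cases, the word belongs to $L(G^-)$.

(b) Join the two longest paths through $v_0,\dots,v_M$. This gives a path in $G^+$. Suppose a path in $G^-$ has the same word, and let $z_0,\dots,z_M$ be its nodes at the positions of $v_0,\dots,v_M$. Maximality of the two paths forces $z_0\ge v_0$ and $z_M\le v_M$.

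For $i\ge2$, strip $i-1$ contains no label $x_i$. By induction, $z_i$ lies in strip $i$ or later for every $i\ge1$. Condition (K1) now gives $z_M=v_M$. If $z_{i+1}=v_{i+1}$ with $i\geq1$, then (K1) gives $z_i\in U_i\cup\{v_i\}$, and (K3) gives $z_i=v_i$. Thus $z_1=v_1$, and (K2) forces $z_0=v_0$. The path uses $e$, a contradiction. ∎

### D.2 The probability of a lock

**Lemma D.3.** *For large $r$, a window holds at most one lock. For each key, it holds a lock with that key with probability at least $c_r\,r^{-M}e^{-C\sigma M}$.*

**Proof.** The node $v_1$ is fixed. Given $v_i$, its label is $x_i$, and (K1) determines $U_i$. By (K1), (K3) and (K4), $v_{i+1}$ is the only node in strip $i+h+1$ receiving no edge from $U_i$. So the graph determines the key and the pattern, and we may add probabilities over patterns.

*Counting patterns.* A strip contains at most $(h+1)(\kappa+1)\le4\kappa^2$ marked nodes. Put $s'=s-4\kappa^2$. For each $1\le i<M$, whatever the earlier choices, the number of choices for $(U_i,v_{i+1})$ is at least

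$$s'\binom{s'}{\sigma}\binom{(h-1)s'}{\kappa-\sigma}\ \ge\ (1-o(1))\,r^{\kappa+1}\frac{\sigma^\sigma}{\sigma!}\frac{(\kappa-\sigma)^{\kappa-\sigma}}{(\kappa-\sigma)!}\ \ge\ \frac{r^{\kappa+1}e^\kappa}{10\kappa}.$$

Here $o(1)$ refers to $r\to\infty$. We used $\kappa^3=o(r)$ and $j^j/j!\ge e^j/(3\sqrt j)$.

*Conditions (K1)–(K3).* Fix a pattern. Equal letters of the key are at least $2(h+3)$ positions apart, so the requirements in (K1) are consistent. They prescribe $(\kappa+1)(M-1)+1$ labels. They also forbid at most $h+3$ labels at each unmarked node of the first $M+h+1$ strips. For large $r$, we have $(1-(h+3)/r)^s\ge e^{-\kappa-3\sigma-1}$. Hence

$$P(\mathrm{K1})\ge c_r\left(r^{-\kappa-1}e^{-\kappa-3\sigma-1}\right)^{M-1}.$$

Conditions (K2) and (K3) concern disjoint sets of edges and are independent of the labels. By (D.1), their joint probability is at least $c_r(pe^{-\beta\sigma}/r)^{M-1}$.

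*Condition (K4).* Condition on (K1)–(K3), and reveal the labels and the edges out of $v_0$. The sets $T_i$ are now fixed. No edge relevant to (K4) has been conditioned on: no $v_j$ belongs to any $T_i$, node $v_1$ is never a target, and $U_j$ meets $T_i$ only for $j=i$, when the target $v_{i+1}$ is excluded.

For each pair $(i,y)$ in (K4), let $N_{i,y}$ count the nodes of $T_i$ before $y$. Then $N_{i,y}\ge\sigma$, so $(1-p)^{N_{i,y}}\le1/2$. Harris's inequality [14] states that increasing events of independent bits are positively correlated. The conditional probability of (K4) is therefore at least

$$\prod_{i,y}\left(1-(1-p)^{N_{i,y}}\right)\ge\exp\Big(-2\sum_{i,y}(1-p)^{N_{i,y}}\Big).$$

Fix $i$. We bound the expectation of the sum over $y$, given (K1)–(K3). By (D.1), the nodes of $U_{i+1}$ contribute at most $1$. Any node after $v_i$ comes after all of $U_i$, so it contributes at most $1/r$. Such nodes in strips $i+h$ and $i+h+1$ contribute at most $2\sigma$ in total.

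Now take $y$ in strip $i+h+2+j$, with $j\ge0$. Starting at strip $i+h+2$, runs of $h+3$ strips in which $x_i$ is unrestricted alternate with runs of $h+3$ strips in which it may be restricted. So $x_i$ is unrestricted in at least half of the $j$ strips immediately before the strip of $y$. Each of these has at least $s/2$ unmarked nodes, which belong to $T_i$ independently with probability at least $p/r$. Thus

$$\mathbb E(1-p)^{N_{i,y}}\le\frac1r\left(1-\frac{p^2}r\right)^{sj/4}\le\frac1r\,e^{-p^2\sigma j/4}.$$

For large $r$, these nodes contribute at most $\sigma\sum_{j\ge0}e^{-p^2\sigma j/4}\le2\sigma$. The total for each $i$ is at most $5\sigma$. Jensen's inequality gives $P(\mathrm{K4}\mid\mathrm{K1},\mathrm{K2},\mathrm{K3})\ge e^{-10\sigma M}$.

Multiply these bounds by the number of patterns. The factors $r^{\kappa+1}$ and $e^\kappa$ cancel, and $\kappa\le e^{\beta\sigma}$ by (D.1). This gives the stated estimate. ∎

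**Proof of Theorem 5.3.** For large $r$, each class contains at least $\max(\sqrt r,\,re^{-C\sigma})$ letters. By Lemma D.3, there is a constant $C_1>0$, depending only on $p$, with the following property. For any set containing at least half of the keys, a window holds a lock with a key in that set with probability at least $c_re^{-C_1\sigma M}$. Choose

$$M=\Big\lfloor\frac{\ln n}{3C_1\sigma}\Big\rfloor,\qquad a=\frac{\ln r}{12C_1\sigma},\qquad \gamma=\frac{\beta}{36C_1}.$$

That probability is then at least $c_rn^{-1/3}$. For large $r$, we have $a\ge2$ and $a\ge\gamma\ln r/\ln\ln r$. The number of keys is at least $r^{M/2}\ge n^{2a}/\sqrt r$.

Let $|S|\le n^a$. Words longer than $n$ never belong to $L$, so we discard them. The remaining words contain at most $n^{a+1}$ contiguous subwords of length $M$. Hence, for large $n$, at least half of the keys are *unseen*, meaning that they occur in no word of $S$.

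Fix at least $\sqrt n/2$ disjoint windows. Their subgraphs are independent, so with probability $1-o(1)$, one of them holds a lock with an unseen key. Select the first such window.

The event that a particular window and lock are selected does not involve $e$, the edges into $v_0$, or the edges out of $v_M$. Neither do the nodes $y^-$ and $y^+$. So the hypothesis of Lemma D.2(b) holds with conditional probability $p^2$.

By a union bound, with probability $1-o(1)$, every pair at distance at least $\sqrt n/3$ has two witnesses of every label. Deleting one edge destroys at most one witness for each pair. The hypothesis of Lemma D.2(a) then holds as well.

Consider the event that a lock is selected and both hypotheses hold. It has probability at least $p^2-o(1)$. Toggling $e$ preserves the selection and both hypotheses, so this event is a disjoint union of pairs $\{G^+,G^-\}$. Because the key is unseen, Lemma D.2 shows that each pair satisfies

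$$L(G^+)\cap S=L(G^-)\cap S,\qquad L(G^+)\ne L(G^-).$$

A decoder must fail on one member of each pair. The two members have conditional probabilities $p$ and $1-p$. The failure probability is therefore at least $(p^2-o(1))\min(p,1-p)$. ∎
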